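# Distributionally Robust Federated Learning by Reweighting Takes $\tilde\Theta(\epsilon^{-1}\log N)$ Mixture Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how rarely the mixture of $N$ client losses can be updated in distributionally robust federated learning. We first give a two-client example on which Distributionally Robust Federated Averaging (DRFA) has error $\Omega(1/\sqrt S)$ after $S$ stages, for every step size, sampling size, synchronization gap and mixture update rule. The example also refutes the published $O(T^{-3/8})$ guarantee under its prescribed step size.

We then replace local SGD by a black-box solver for the current mixture, with error of the same order as the target accuracy $\epsilon$. For convex losses with gradient dissimilarity $\Gamma$ on a domain of diameter $D$, let $\chi=\sqrt\Gamma D/\epsilon$. For $\chi\le N\le e^\chi$, we prove that $\chi\log N$ mixture updates are necessary and sufficient, up to powers of $\log\chi$. The same holds for $\mu$-strongly convex losses with $\chi=\sqrt{\Gamma/(\mu\epsilon)}$. The standard bound for such solvers is $O(\chi^2\log N)$. The lower bound covers randomized algorithms. The matching rule combines multiscale entropy with vector balancing and is not computationally efficient.

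## 1 Introduction

A model trained on the average loss of a federation can serve some clients badly. Agnostic federated learning [2] guards against this by solving

$$
\min_{w\in\mathcal W}\max_{\lambda\in\Lambda}F(w,\lambda):=\sum_{i=1}^N\lambda_if_i(w),
$$

where $f_i$ is the loss of client $i$ and $\Lambda$ is the probability simplex. We write $\Phi=\max_if_i$ and $\Phi^*=\min_{\mathcal W}\Phi$.

Deng, Kamani and Mahdavi [1] proposed to decouple the two variables. Their algorithm, DRFA, holds $\lambda$ fixed for $\tau$ local steps and then updates it from the losses at a snapshot of the model. For convex losses they state an error of $O(T^{-3/8})$ after $T$ steps and $S=O(T^{3/4})$ mixture updates, which is a rate of $1/\sqrt S$. They ask whether sampling more clients, or reducing the variance of the mixture update, can improve it. They also suggest combining the decoupled update with other federated optimizers.

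The last suggestion leads to our main question: *if an arbitrary optimizer trains the model between mixture updates, how many updates are needed?* One might expect $1/\sqrt S$ to be final, since Klein and Young [10] proved it optimal for general bounded losses. We show that convexity and bounded gradient dissimilarity, both assumed in [1], move the limit to $1/S$.

**Contributions.**

- We prove that DRFA cannot beat $1/\sqrt S$, whatever rule updates $\lambda$ and however many clients are sampled. With the step size of [1, Theorem 1], its error can be $\Omega(T^{-1/4})$ (Theorem 1).
- We prove that every reweighting algorithm needs $\Omega(\chi\min\{\ln N/\ln\chi,\chi\})$ calls to an $\epsilon/4$-accurate solver (Theorem 2).
- We give a deterministic rule that needs $\tilde O(\chi\ln N)$ calls. Solver errors do not accumulate (Theorem 3 and Corollary 1).
- We extend both bounds to strongly convex losses (Theorem 4).

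## 2 Related Work

**Distributionally Robust Federated Learning.** Later methods reduce the communication of DRFA for nonconvex losses [3, 4]. When the server controls gradient or proximal steps, $\tilde O(1/\epsilon)$ dual updates suffice for smooth convex losses [21], and $\tilde O(\epsilon^{-2/3})$ suffice for linear losses on a ball [7]. Lower bounds are known for component gradient queries [6] and for gradient-span methods on distributed saddle problems [5]. These results rely on gradient or proximal access, which a black-box training procedure does not provide.

**Reweighting with an Optimization Oracle.** Multiplicative weights reduces worst-case optimization to $O(\epsilon^{-2}\log N)$ weighted problems [8, 9]. The matching lower bound of [10] does not keep the Euclidean Lipschitz constant bounded. Sparsity arguments give lower bounds for linear optimization oracles [11, 12]. The exact-solver part of Theorem 2 is a variant of these; the new feature of that theorem is its linear dependence on $\ln N$.

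Smoothing the dual and accelerating [13] gives $\tilde O(1/\epsilon)$ calls, but the solver's error is then multiplied by the number of calls [14]. Alon et al. [15] boost classes of bounded VC dimension in a nearly linear number of rounds in the inverse margin, using aggregation rules more general than weighted averages.

Guzmán [16] asked whether a mismatch between the geometries of the domain and the gradients can speed up black-box optimization. We recall, but have not checked, a 2026 preprint of Martínez-Rubio and coauthors that obtains an $\tilde O(1/S)$ rate for Euclidean-Lipschitz functions on the $\ell_1$ ball through sequential complexity bounds. We claim no novelty for that case. Here the loss vectors can have Euclidean norm of order $\sqrt N$, and they come from an unknown nonlinear map.

**Entropy and Discrepancy.** Maximizing entropy subject to all past constraints is the principle of totally corrective boosting [17]. Sums of entropies over several scales appear in online algorithms [18]. Repeated halving by vector balancing is a standard way to sparsify a known convex combination [19]. Our rule combines these three ideas.

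## 3 Decoupled Federated Reweighting

We keep the separation between training and reweighting from [1], and treat training as a black box.

**Definition 1 (Reweighting algorithm).** At stage $s$ the server chooses $\lambda^{(s)}\in\Lambda$. An *$\epsilon_0$-accurate solver* returns a snapshot $w^{(s)}\in\mathcal W$ with

$$
F(w^{(s)},\lambda^{(s)})\le\min_{w\in\mathcal W}F(w,\lambda^{(s)})+\epsilon_0 .
$$

The solver's choice may depend on earlier calls. The server sees the snapshots and may obtain all client losses at any of their convex combinations. It knows $\mathcal W$ and the problem constants, may randomize, and may output any $\hat w\in\mathcal W$.

The algorithm *attains accuracy $\epsilon$* if $\Phi(\hat w)\le\Phi^*+\epsilon$ with probability at least $2/3$, for every instance in the class and every such solver. Its cost is the number of solver calls. Communication inside the solver is not counted.

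### 3.1 The proposed algorithm

A *panel* is a list $\sigma=(\sigma_1,\dots,\sigma_n)$ of clients, with repetitions allowed and $n=2^J$. A *block* is a set of positions $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[n]$, where $a\ge0$ is an integer and $1\le j\le J$. For a distribution $\pi$ on panels, let $\pi_B$ be its marginal on block $B$, and define

$$
\mathcal H(\pi)=\sum_{B\text{ a block}}H(\pi_B),
$$

where $H$ is Shannon entropy in nats. The server keeps the panels whose blocks have all suffered high loss at every snapshot so far.

**Algorithm 1: Multiscale Reweighting**

*Input:* accuracy $\epsilon$, constants $D,\Gamma$, horizon $S$, and an initial snapshot $w^{(0)}$.

1. Set $\kappa=30D\sqrt{\Gamma\ln(2S)}$. Let $n=2^J$ be the smallest power of two with $n\ge2\kappa/\epsilon$.
2. Set $I=\{i:f_i(w^{(0)})\ge\Phi(w^{(0)})-\sqrt\Gamma D\}$ and $\mathcal C_0=I^n$.
3. For $s=1,\dots,S$:
   - Let $\pi^{(s)}$ maximize $\mathcal H$ over distributions on $\mathcal C_{s-1}$.
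   - Play $\lambda^{(s)}_i=\frac1n\sum_{t=1}^n\Pr_{\sigma\sim\pi^{(s)}}[\sigma_t=i]$.
   - Receive $w^{(s)}$ and set $z^{(s)}_i=f_i(w^{(s)})-F(w^{(s)},\lambda^{(s)})-\epsilon$.
   - Let $\mathcal C_s$ consist of the $\sigma\in\mathcal C_{s-1}$ with $\sum_{t\in B}z^{(s)}_{\sigma_t}\ge-\kappa$ for every block $B$.
   - If $\mathcal C_s$ is empty, leave the loop.
4. Output a minimizer $\hat w$ of $\Phi$ on $\operatorname{conv}\{w^{(1)},\dots,w^{(s)}\}$.

Each stage uses one scalar report per client. The server optimizes over as many as $N^n$ panels, so the algorithm bounds the number of updates but not the running time.

## 4 Convergence Analysis and Lower Bounds

All proofs are in the appendix.

**Technical challenge.** A snapshot shows that the current mixture has low loss. This may be due to an $\epsilon$ fraction of the candidate panels having very low loss, in which case few panels are eliminated. Such a panel, however, must violate many block constraints at once. Summing entropy over all blocks turns this into a constant amount of progress at every stage.

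**Definition 2 (Gradient dissimilarity [1]).** The losses have dissimilarity at most $\Gamma$ if $\|\nabla f_i(w)-\nabla f_j(w)\|^2\le\Gamma$ for all $i,j$ and $w\in\mathcal W$.

This is equivalent to the weighted definition in [1], whose supremum over weights is attained at a vertex.

**Assumption 1.** There are $N\ge2$ clients. Each $f_i$ is convex and differentiable on a neighborhood of $\mathcal W$, and the dissimilarity is at most $\Gamma$.

**Assumption 2.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$.

The dimension $d$ is unrestricted, and all unnamed constants are absolute.

### 4.1 The limit of DRFA

In each of $S$ stages, DRFA draws $m$ clients independently from the current mixture. Each takes $\tau$ projected gradient steps of size $\eta$ from the global model, and the server averages their end points. The output $\hat w$ averages all $mT$ local iterates, where $T=S\tau$, and $\hat\lambda$ averages the $S$ mixtures used. The error measure in [1] is

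$$
\mathrm{Gap}=\max_{\lambda\in\Lambda}\mathbb E F(\hat w,\lambda)-\min_{w\in\mathcal W}\mathbb EF(w,\hat\lambda).
$$

**Theorem 1.** *There is a fixed instance, with two linear losses on a box in $\mathbb R^3$, exact gradients and a fixed initial model, such that for all $m,\tau,\eta,S$ and every rule for choosing the mixtures,*

$$
\mathrm{Gap}\ge\max\left\{\frac{\min\{1,\eta\tau\}}4,\ \frac1{8\sqrt S}\right\}.
$$

The instance satisfies the assumptions of [1] with smoothness constant $L=4$. For $m=1$, their Theorem 1 prescribes $\eta=1/(16\sqrt T)$ and $\tau=T^{1/4}$. This gives $\mathrm{Gap}\ge T^{-1/4}/64$, contradicting the stated $O(T^{-3/8})$ bound. Their one-iteration primal lemma averages over the sampled clients as if they were independent of the current iterate, which fails after the first local step.

The example does not exclude $T^{-3/8}$ with a smaller step size. It does show that neither a larger $m$ nor a better estimate of the dual gradient can take DRFA past $1/\sqrt S$.

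### 4.2 Convex losses

Let $\chi=\sqrt\Gamma D/\epsilon$.

**Theorem 2 (Lower bound).** *Let $N\ge\chi\ge3072$. Every reweighting algorithm that attains accuracy $\epsilon$ under Assumptions 1–2 with an $\epsilon/4$-accurate solver needs*

$$
\Omega\left(\chi\min\left\{\frac{\ln N}{\ln\chi},\ \chi\right\}\right)
$$

*calls, even for linear losses. With an exact solver it needs $\Omega(\chi)$ calls.*

In particular, the rate $1/\sqrt S$ cannot be improved when $N\ge\chi^\chi$. The next result shows that it can be improved for smaller federations. Define

$$
S_N(\chi)=\chi\,\ln N\,\ln^{3/2}(2+\chi\ln N).
$$

**Theorem 3 (Upper bound).** *Let $\chi\ge1$ and let Assumptions 1–2 hold. There is a horizon $S=O(S_N(\chi))$ such that, for any adaptively chosen snapshots in $\mathcal W$, the output of Algorithm 1 satisfies*

$$
\Phi(\hat w)\le\max_{s\ge1}F(w^{(s)},\lambda^{(s)})+\epsilon .
$$

The theorem places no stability or regret condition on the snapshots. This is why solver errors enter only once.

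**Corollary 1.** *With an $\epsilon/2$-accurate solver, $O(S_N(\chi))$ calls yield a pair with*

$$
\Phi(\hat w)-\min_{w\in\mathcal W}F(w,\hat\lambda)\le\epsilon .
$$

*If every $f_i$ is $G$-Lipschitz on $\mathcal W$ and we take $\sqrt\Gamma=2G$, the losses need to be reported only at the snapshots.*

For $3072\le\chi\le N\le e^\chi$, the optimal number of calls to an $\epsilon/2$-accurate solver therefore lies between

$$
\Omega\left(\frac{\chi\ln N}{\ln\chi}\right)\qquad\text{and}\qquad O\left(\chi\ln N\,\ln^{3/2}\chi\right).
$$

### 4.3 Strongly convex losses

**Theorem 4.** *Consider $\mu$-strongly convex losses satisfying Assumption 1 on compact convex domains. Let the solver be $\epsilon/2$-accurate, and put $\chi=\sqrt{\Gamma/(\mu\epsilon)}$.*

1. *If $\chi\ge1$, a deterministic reweighting algorithm attains accuracy $\epsilon$ with $O(S_N(\chi))$ calls.*
2. *If $N\ge\chi\ge3072$, every reweighting algorithm that attains accuracy $\epsilon$ needs $\Omega(\chi\min\{\ln N/\ln\chi,\chi\})$ calls.*

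The first part gives the accelerated dependence $\epsilon^{-1/2}$ with a solver that is only about as accurate as the final answer. General inexact smooth oracles do not permit this [14]. Our proof uses the convexity and similarity of the individual client losses.

## 5 Conclusion

The local updates of DRFA limit it to the rate $1/\sqrt S$. With a black-box solver in their place, the optimal rate is $\sqrt\Gamma D\ln N/S$, up to logarithms of the accuracy, over the range of $N$ above. We leave open whether a polynomial-time rule attains this rate, which powers of $\ln\chi$ are necessary, and whether an exact solver permits a smaller dependence on $\ln N$.

## A Proof of the Lower Bound for DRFA (Theorem 1)

Let $\mathcal W=[-1,1]\times[0,1]^2$, write $w=(x,y,z)$, and start at $(0,0,1)$. Take

$$
f_1(w)=x+3y+z,\qquad f_2(w)=-x-y+z .
$$

The coefficient matrix has Frobenius norm $\sqrt{14}<4$, so $F$ is jointly $4$-smooth. All losses and gradients are bounded by absolute constants.

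Let $q=\mathbb E\hat\lambda_2$. Using the mixture $(1/2,1/2)$ in the first term of the gap, and the points $(\pm1,0,0)$ in the second, gives

$$
\mathrm{Gap}\ge\mathbb E\hat y+\mathbb E\hat z+|1-2q| .
$$

Projection onto $\mathcal W$ acts coordinatewise. Put $\theta=\min\{1,\eta\tau\}$. After $j\le\tau$ local steps, client 2 has $y\ge\min\{1,j\eta\}\ge j\theta/\tau$. Its local iterates in any stage therefore have average $y$ at least $\theta/2$.

The expected fraction of draws that select client 2 is $q$, so $\mathbb E\hat y\ge q\theta/2$. The function $|1-2q|+q\theta/2$ is minimized at $q=1/2$. Hence

$$
\mathrm{Gap}\ge\theta/4+\mathbb E\hat z .
$$

If $\eta\tau\ge1/(2\sqrt S)$, the first term is at least $1/(8\sqrt S)$. Otherwise, every iterate at a time $t\le\tau\sqrt S$ has $z\ge1-\eta t\ge1/2$. Then

$$
\hat z\ge\frac{\lfloor\tau\sqrt S\rfloor}{2S\tau}\ge\frac1{4\sqrt S}.\qquad\blacksquare
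$$

## B Proof of the Lower Bound for Reweighting (Theorem 2)

### B.1 Preliminary

Set

$$
\delta=\frac3\chi,\qquad b=4\delta,\qquad k=\left\lfloor\frac1{16b}\right\rfloor,\qquad h=\min\left\{\left\lfloor\frac{\ln N}{\ln k}\right\rfloor,k\right\}.
$$

Then $16\le k\le N$ and $h\ge1$. Identify $k^h$ clients with the leaves $[k]^h$ of a $k$-ary tree. Any remaining clients copy one fixed leaf, and their weight is counted with that leaf.

Draw a leaf $i^*$ and a sign $\xi\in\{\pm1\}$ independently and uniformly. For $t\ne i^*_\ell$, the *group* $(\ell,t)$ consists of the leaves that agree with $i^*$ in the first $\ell-1$ digits and have $\ell$-th digit $t$. Each $i\ne i^*$ lies in exactly one group, denoted $c(i)$.

Index coordinates by $\{0\}\cup([h]\times[k])$. Let $P$ be the convex hull of the vectors $\pm e_0$, all the vectors $e_{(\ell,t)}$, and the cube $\{0\}\times[0,b]^{hk}$. It does not depend on $(i^*,\xi)$. It lies in the unit ball because $b^2hk\le b^2k^2\le1$. On $P$ define

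$$
f_i(w)=-w_{c(i)}-\tfrac b2\xi w_0\quad(i\ne i^*),\qquad f_{i^*}(w)=-\tfrac b2\xi w_0 .
$$

Then $\Phi^*=-b/2=-2\delta$, attained at $\xi e_0$, and

$$
\xi w_0\le0\quad\Longrightarrow\quad\Phi(w)\ge\Phi^*+2\delta. \tag{1}
$$

Gradients differ by at most $\sqrt2$. The rescaled losses $\frac{\sqrt\Gamma D}3f_i(2w/D)$ on $\mathcal W=\frac D2P$ therefore satisfy Assumptions 1–2, and accuracy $\delta$ becomes accuracy $\epsilon$. We work with the unscaled instance.

### B.2 Overview of the Proof

The solver will hide $\xi$ until the server has located $i^*$. It maintains a current node on the path to $i^*$, initially the root, and a set of eliminated children of that node. A group is *known* if it lies outside the current subtree or is the subtree of an eliminated child.

Given $\lambda$, the solver *tests* the non-eliminated child whose subtree has the largest weight, breaking ties by index.

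- If that child contains $i^*$, it becomes the current node and testing continues.
- Otherwise the test *fails*, the child is eliminated, and testing ends for this call.

If the current node becomes a leaf, the instance is *exposed*. From then on the solver returns exact minimizers.

### B.3 Proof of Technical Lemmas

**Lemma 1.** *After a failed test, the solver can return a $\delta/4$-accurate point that is supported on the coordinates of known groups and is determined by $\lambda$ and the test history. For $h=1$, this point is an exact minimizer.*

*Proof.* Let $q$ be the largest weight of a known group. The child just eliminated is now known, so every non-eliminated child has weight at most $q$. Every unknown group lies inside such a child. Thus no group has weight above $q$, and checking the generators of $P$ gives

$$
\min_PF(\cdot,\lambda)\ge-\max\{q,b\}.
$$

If $q\ge b$, return the unit vector of a heaviest known group. It is an exact minimizer.

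If $q<b$, return the cube vertex equal to $b$ on known groups and $0$ elsewhere. The weight outside known groups is at most $kq\le1/16$. This vertex has value at most $-15b/16$, so its error is at most $b/16=\delta/4$.

For $h=1$, all $k$ children have weight at most $q$. Hence $q\ge1/k\ge b$, and the first case applies. $\blacksquare$

**Lemma 2.** *If $S\le hk/32$, the instance is exposed within $S$ calls with probability at most $1/4$.*

*Proof.* Fix the server's random seed, and append arbitrary fixed queries after it stops. Before exposure, Lemma 1 shows that the snapshots, and all losses on their convex hull, are determined by the test history.

Given that history, the next digit of $i^*$ is uniform among the non-eliminated children. The number $Z_\ell$ of failed tests at level $\ell$ is therefore uniform on $\{0,\dots,k-1\}$. In particular,

$$
\Pr[Z_\ell<k/16]=\lceil k/16\rceil/k\le1/8 .
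$$

Each call before exposure contains exactly one failed test. Exposure within $S$ calls thus requires $\sum_\ell Z_\ell<hk/32$, and hence $Z_\ell<k/16$ for at least half of the levels. By Markov's inequality, this has probability at most $1/4$. $\blacksquare$

### B.4 Proof of Theorem 2

Suppose the server makes at most $hk/32$ calls. With probability at least $3/4$ the instance is not exposed. Conditional on this event, $\hat w$ is independent of $\xi$, so $\xi\hat w_0\le0$ with probability at least $1/2$.

By (1), the error is at least $2\delta$ with probability at least $3/8>1/3$. The same then holds for some fixed $(i^*,\xi)$. Since $hk=\Omega(\chi\min\{\ln N/\ln\chi,\chi\})$, the first claim follows. Repeating the argument with $h=1$ proves the claim for exact solvers. $\blacksquare$

## C Proof of Convergence for Convex Losses (Theorem 3)

### C.1 Preliminary

Write $\zeta=\sqrt\Gamma$ and $F_s=F(w^{(s)},\lambda^{(s)})$. Every difference $f_i-f_j$ is $\zeta$-Lipschitz on $\mathcal W$. Comparing with a worst client at $w^{(0)}$ shows that no client outside $I$ is worst anywhere. Hence, on $\mathcal W$,

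$$
\Phi=\max_{i\in I}f_i,\qquad |f_i-f_j|\le2\zeta D\quad(i,j\in I). \tag{2}
$$

Each $\lambda^{(s)}$ is supported on $I$, and $\epsilon\le\zeta D$. Therefore

$$
z_i^{(s)}\ge-3\zeta D\ge-\kappa\qquad(i\in I). \tag{3}
$$

We use the following theorem of Bansal, Dadush, Garg and Lovett.

**Lemma 3 ([20]).** *For any vectors $v_1,\dots,v_p$ of Euclidean norm at most one, there are random signs $\omega_j\in\{\pm1\}$ such that $Y=\sum_j\omega_jv_j$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for every $\theta$.*

By the maximal inequality for sub-Gaussian variables, for any collection of at most $S$ vectors $y_r$, some choice of signs satisfies

$$
\max_r|\langle y_r,Y\rangle|\le\sqrt{80\ln(2S)}\,\max_r\|y_r\|. \tag{4}
$$

### C.2 Overview of the Proof

Lemma 4 shows that a panel survives as long as no average of the snapshots is good enough. Lemmas 5 and 6 show that each stage with a survivor lowers $\mathcal H$ by at least one. Since $\mathcal H\le Jn\ln N$, this cannot continue for long.

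### C.3 Proof of Technical Lemmas

**Lemma 4 (A surviving panel).** *Let $s\le S$. If $\Phi(w)>\max_{r\le s}F_r+\epsilon$ for all $w\in\operatorname{conv}\{w^{(1)},\dots,w^{(s)}\}$, then $\mathcal C_s\ne\emptyset$.*

*Proof.* For a probability vector $p$ on $[s]$, put $w_p=\sum_rp_rw^{(r)}$. Consider

$$
(p,\lambda)\longmapsto F(w_p,\lambda)-\sum_rp_rF_r,
$$

with $\lambda$ supported on $I$. This function is continuous, convex in $p$ and linear in $\lambda$, so it has a saddle point $(\bar p,\lambda^*)$. By (2) and the hypothesis, its value exceeds $\epsilon$.

Let $\bar w=w_{\bar p}$ and $a_i=\nabla f_i(\bar w)$, and define

$$
\ell_{r,i}=f_i(\bar w)+\langle a_i,w^{(r)}-\bar w\rangle-F_r-\epsilon .
$$

Optimality of $\bar p$ in the direction of the $r$-th vertex gives

$$
\sum_i\lambda_i^*\ell_{r,i}\ \ge\ F(\bar w,\lambda^*)-\sum_{r'}\bar p_{r'}F_{r'}-\epsilon\ >\ 0. \tag{5}
$$

Put $u_{r,i}=\ell_{r,i}-\sum_j\lambda_j^*\ell_{r,j}$. By convexity of $f_i$ and (5),

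$$
z_i^{(r)}\ge\ell_{r,i}\ge u_{r,i},\qquad\sum_i\lambda_i^*u_{r,i}=0. \tag{6}
$$

Moreover, $u_{r,i}-u_{r,j}=\langle x_i-x_j,y_r\rangle$, where

$$
x_i=\left(\frac{a_i}\zeta,\ \frac{f_i(\bar w)}{2\zeta D}\right),\qquad y_r=\left(\zeta(w^{(r)}-\bar w),\ 2\zeta D\right).
$$

For $i,j\in I$ we have $\|x_i-x_j\|\le\sqrt2$, and also $\|y_r\|\le\sqrt5\,\zeta D$.

For a list $A$ of clients from $I$, define its *imbalance* as $\max_{r\le s}|\sum_{i\in A}u_{r,i}|$, counting repetitions. If $A$ has even length, pair its entries and apply (4) to the vectors $(x_i-x_j)/\sqrt2$, one for each pair. The signs split $A$ into two equal halves whose sums differ, for every $r$, by at most

$$
\beta:=\sqrt{800\ln(2S)}\,\zeta D<\kappa .
$$

So a list of imbalance $M$ has two halves of imbalance at most $(M+\beta)/2$. After $j$ rounds of halving, every piece has imbalance at most $2^{-j}M+\beta$.

Start with a list of length $2^{J+j_0}$ in which the multiplicity of each $i\in I$ is within one of $2^{J+j_0}\lambda_i^*$. By (6), its imbalance is at most $M=\max_r\sum_{i\in I}|u_{r,i}|$, which does not depend on $j_0$. Choose $j_0$ with $2^{-j_0}M+\beta\le\kappa$.

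After $j_0$ rounds, keep one piece. It has length $n$. Continue halving it, and order its entries so that the resulting pieces are the blocks. Every block then has imbalance at most $\kappa$. By (6), this panel belongs to $\mathcal C_s$. $\blacksquare$

Call a block $B$ *violated* by $\sigma$ at stage $s$ if $X_B:=\sum_{t\in B}z^{(s)}_{\sigma_t}<-\kappa$.

**Lemma 5 (Counting violations).** *Under $\pi^{(s)}$, the expected number of blocks violated at stage $s$ is at least one.*

*Proof.* For a block or singleton $B$, let $V_B$ count the violated blocks contained in $B$. We claim that

$$
X_B\ge-\kappa(1+V_B).
$$

For singletons this is (3). For a block that is not violated, it is immediate. For a violated block with halves $B'$ and $B''$, induction gives

$$
X_B=X_{B'}+X_{B''}\ge-\kappa(2+V_{B'}+V_{B''})=-\kappa(1+V_B).
$$

By the definition of $\lambda^{(s)}$,

$$
\mathbb EX_{[n]}=n\langle\lambda^{(s)},z^{(s)}\rangle=-n\epsilon\le-2\kappa .
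$$

Taking expectations in the claim yields $\mathbb EV_{[n]}\ge1$. $\blacksquare$

**Lemma 6 (One stage analysis).** *Every distribution $\pi'$ on $\mathcal C_s$ satisfies $\mathcal H(\pi')\le\mathcal H(\pi^{(s)})-1$.*

*Proof.* Write $\pi=\pi^{(s)}$. Since $\mathcal C_s\subseteq\mathcal C_{s-1}$, the right derivative of $\mathcal H((1-\alpha)\pi+\alpha\pi')$ at $\alpha=0$ is nonpositive. This derivative equals

$$
\sum_B\left[H(\pi'_B)+\mathrm{KL}(\pi'_B\,\|\,\pi_B)-H(\pi_B)\right].
$$

It would be $+\infty$ if some $\pi'_B$ had mass outside the support of $\pi_B$, so that case does not occur.

Let $p_B$ be the probability under $\pi$ that $B$ is violated at stage $s$. This event depends only on the entries in $B$, and it has probability zero under $\pi'$. Hence $\mathrm{KL}(\pi'_B\|\pi_B)\ge-\ln(1-p_B)\ge p_B$. By Lemma 5,

$$
\mathcal H(\pi)-\mathcal H(\pi')\ge\sum_Bp_B\ge1.\qquad\blacksquare
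$$

### C.4 Proof of Theorem 3

The blocks of each of the $J$ sizes partition $[n]$, so $0\le\mathcal H\le Jn\ln N$. If $\mathcal C_S$ were nonempty, Lemma 6 would give $S\le Jn\ln N$.

We have $n\le120\chi\sqrt{\ln(2S)}$ and $J=\log_2n$. Thus $S=\lceil C\,S_N(\chi)\rceil$ satisfies $S>Jn\ln N$ for a sufficiently large absolute constant $C$. With this horizon, some $\mathcal C_s$ with $s\le S$ is empty. By Lemma 4, the convex hull of the snapshots then contains a point with $\Phi\le\max_{r\le s}F_r+\epsilon$. $\blacksquare$

### C.5 Proof of Corollary 1

Obtain $w^{(0)}$ from one arbitrary solver call, and run Algorithm 1 with accuracy $\epsilon/2$. Let $\hat\lambda$ be a mixture attaining $\max_sF_s$. Then

$$
\Phi(\hat w)\le\max_sF_s+\frac\epsilon2\le\min_wF(w,\hat\lambda)+\epsilon .
$$

For the second claim, the server forms

$$
U_i(w)=\min_p\left\{\sum_rp_rf_i(w^{(r)})+G\Big\|w-\sum_rp_rw^{(r)}\Big\|\right\},
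$$

where $p$ ranges over probability vectors on all snapshots, including $w^{(0)}$. Each $U_i$ is convex and $G$-Lipschitz on $\mathbb R^d$. It is at least $f_i$ on $\mathcal W$ and equals $f_i$ at every snapshot. Steps 1–3 of the algorithm would therefore have run identically on the losses $U_i$.

The proof of Theorem 3 applies to these losses with $\zeta=2G$. Their differences are $2G$-Lipschitz, which gives (2). The subdifferential sum rule supplies vectors $a_i\in\partial U_i(\bar w)$ satisfying (5), and these obey $\|a_i-a_j\|\le2G$. Gradients are used nowhere else.

The server can thus minimize $\max_iU_i$ in Step 4. This function bounds $\Phi$ from above and requires no further reports. $\blacksquare$

## D Proof for Strongly Convex Losses (Theorem 4)

### D.1 Upper bound

Let $w_\lambda$ minimize $F(\cdot,\lambda)$ on $\mathcal W$. By strong convexity, every solver response $w$ to $\lambda$ satisfies

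$$
\|w-w_\lambda\|\le\sqrt{\epsilon/\mu}. \tag{7}
$$

**Initialization.** Let $\bar w$ be the response to an arbitrary $\lambda$. Let $w^*$ minimize $\Phi$, and put $r=\|w_\lambda-w^*\|$. The function $\Phi-F(\cdot,\lambda)$ is $\sqrt\Gamma$-Lipschitz, and $\epsilon\le\Gamma/\mu$. Hence

$$
\Phi(\bar w)-\Phi^*\le\frac\epsilon2-\frac\mu2r^2+\sqrt\Gamma\left(r+\sqrt{\epsilon/\mu}\right)\le\frac{2\Gamma}\mu .
$$

**One phase.** Suppose $\Phi(\bar w)\le\Phi^*+E$, where $\epsilon\le E\le2\Gamma/\mu$. Put $R=4\sqrt{E/\mu}$. Given a response $w$ to $\lambda$, let $\rho=\|w-\bar w\|$. Set $w'=w$ if $\rho\le R$, and $w'=\bar w+(R/\rho)(w-\bar w)$ otherwise. We claim that

$$
F(w',\lambda)\le\Phi^*+\epsilon/2. \tag{8}
$$

If $\rho\le R$, this follows from the solver guarantee and weak duality. If $\rho>R$, then $\epsilon\le\mu\rho^2/16$, and (7) gives $\|\bar w-w_\lambda\|\ge3\rho/4$. Therefore

$$
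F(\bar w,\lambda)-F(w,\lambda)\ge\frac{9\mu\rho^2}{32}-\frac\epsilon2\ge\frac{\mu\rho^2}4 .
$$

By convexity, $F(w',\lambda)\le\Phi^*+E-\mu R\rho/4\le\Phi^*$. This proves (8).

Run Algorithm 1 on $\mathcal W\cap\{w:\|w-\bar w\|\le R\}$, with initial snapshot $\bar w$, diameter $2R$, accuracy $E/4$, and the points $w'$ as snapshots. These points lie in the convex hull of the solver's responses, as Definition 1 requires. By Theorem 3 and (8), the output has error at most $\epsilon/2+E/4\le3E/4$. The phase uses $O\big(S_N(32\sqrt{\Gamma/(\mu E)})\big)$ calls.

Repeat with $E$ replaced by $3E/4$ until $E\le\epsilon$. The quantities $\sqrt{\Gamma/(\mu E)}$ grow geometrically and stay at most $\chi$. The total number of calls is thus $O(S_N(\chi))$.

### D.2 Lower bound

Take the rescaled instance of Appendix B with $D=\sqrt{\epsilon/\mu}$, so that $\sqrt\Gamma D/\epsilon=\chi$. Add $\frac\mu2\|w\|^2$ to every loss. The losses become $\mu$-strongly convex, and their dissimilarity is unchanged.

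The added term is known to the server and lies in $[0,\epsilon/8]$ on $\mathcal W$. The solver of Appendix B now has error at most $\epsilon/4+\epsilon/8\le\epsilon/2$. An output that previously had error at least $2\epsilon$ still has error above $\epsilon$. The argument of Appendix B.4 gives the stated bound. $\blacksquare$
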